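# From Renewal Clocks to Percolation Thresholds: Scalability of a Conservative Parallel Algorithm beyond Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the scalability of conservative parallel simulation, with one site per processor, depends on the law of the simulated time increments. The increments are independent and share a probability density. On a ring we prove that the steady-state efficiency exceeds one absolute positive constant for all such laws with finite mean. In two or more dimensions no such constant exists. For increments with tail $P(\eta>x)\sim\mathrm{const}/x$ we find the long-time efficiency exactly on every finite connected graph. On large rings it has a positive limit. On a periodic hypercubic lattice of side $L$ in $d\ge2$ dimensions it vanishes as $p_c^{(1+o(1))\ln^*L}$, where $p_c$ is the site percolation threshold and $\ln^*$ is the iterated logarithm.

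---

Simulating an asynchronous system on a large machine pays off only if a finite fraction of the processing elements (PEs) stays busy. In Lubachevsky's conservative scheme [1] each PE keeps its own simulated time and works only when no neighbor lags behind it. Korniss, Toroczkai, Novotny, and Rikvold [2] viewed these times as a growing surface, whose density of local minima is the efficiency. For Poisson arrivals on a ring of $L$ PEs they argued from universality that this density has a non-zero limit. They measured it to be $0.24641$, with corrections of order $1/L$. The algorithm, however, accepts other laws for the time increments, and the coarse-graining in Ref. [2] sees little of the law beyond its mean.

In this Letter we show that the role of this law depends on the dimension. On a ring, no density with finite mean can push the efficiency below a fixed constant. In higher dimensions, nearly periodic clocks make it arbitrarily small, and clocks with a $1/x$ tail make the algorithm unscalable. The latter case is exactly solvable on every finite connected graph.

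Earlier work on non-Poisson increments appears to be numerical or approximate. Uniform and half-Gaussian increments were found to leave the universality class unchanged [3], and an approximation that ignores the law gives the efficiency $(L+1)/4L$ [4]. For Poisson arrivals the inverse efficiency is the growth rate of a ballistic deposition model. This rate lies between $3.21$ and $5.35$ on rings with $L\ge5$ [5], is bounded in terms of the maximal degree, and is known exactly for some special graphs [6]. We use the standard representation of such models by longest paths [7]. Heavy-tailed ballistic deposition has also been studied [8], but with Poisson clocks and random block heights.

Here the PEs form a finite connected graph $G$ with $n$ sites. Starting from $\tau_i(1)=\eta_i(0)$, the local times evolve as

$$\tau_i(t+1)=\tau_i(t)+\eta_i(t)\prod_{j\sim i}\Theta\big(\tau_j(t)-\tau_i(t)\big).\tag{1}$$

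The $\eta_i(t)$ are independent copies of a positive variable $\eta$, which is *always assumed to have a density*. Let $\bar u(t)$ be the fraction of non-idling PEs, averaged over steps $1,\dots,t$. The efficiency is $u(G)=\lim_{t\to\infty}\bar u(t)$; we show below that this limit exists in all cases considered. We write $u_L$ for the efficiency of the periodic $d$-dimensional hypercubic lattice of side $L\ge3$. Our results are as follows.

**(i)** *Suppose that $xP(\eta>x)$ has a finite positive limit as $x\to\infty$. Then $\bar u(t)\to1/V(G)$ in probability, where $V=1$ for a single site and, for $n\ge2$,*

$$V(G)=\frac1{n-1}\sum_{i\in G}\ \max\{V(C):C\text{ a component of }G-i\}.\tag{2}$$

**(ii)** *For these laws and $d=1$, $u_L$ has a limit $u_\infty\in(0.175,\,0.215)$, and $L(u_L-u_\infty)$ lies between two positive constants for large $L$. For each $d\ge2$,*

$$u_L=p_c^{(1+o(1))\ln^*L}\longrightarrow0.\tag{3}$$

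*Here $p_c$ is the site percolation threshold of $\mathbb Z^d$, and $\ln^*L$ is the number of logarithms needed to bring $L$ to at most $1$.*

**(iii)** *There is an absolute constant $c>0$ such that, for $d=1$, $u_L\ge c$ for all $L$ and every density with finite mean.*

**(iv)** *For $d\ge2$, each density with finite mean has $\inf_Lu_L>0$, but no bound is uniform in the law. If $\eta$ is uniform on $[1-\epsilon,1+\epsilon]$ and $L\ge1/\epsilon$, then as $\epsilon\to0$,*

$$u_L\le(4+o(1))\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}.\tag{4}$$

We begin with the path representation. The successive values of $\tau_i$ are the *events* of a renewal process, the *clock* of site $i$. Different clocks are independent. A *chain* is a sequence of events, increasing in time, with consecutive events on equal or adjacent sites. Under (1) an event is executed one step after all earlier events on its own and adjacent sites have been executed. By induction, its step number is the greatest length of a chain ending at it.

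Let $H(T)$ be the greatest length of a chain in $[0,T]$, and $N(T)$ the total number of events there. Call an interval *connecting* if every site has an event in each of its $n$ equal parts. Such an interval contains a chain from any site to any other. Thus, if $(T,T']$ is connecting,

$$N(T)\le\#\{\text{events executed in the first }H(T)\text{ steps}\}\le N(T').\tag{5}$$

If $\mu=E\eta<\infty$, two clocks with any starting times can be coupled to coincide after a finite time [9]. We may then use stationary clocks, which are jointly mixing. Since the greatest chain length is subadditive over time intervals, Kingman's theorem [10] gives a constant $\gamma$ with $H(T)/T\to\gamma$ almost surely and in mean. Taking $T'=(1+\epsilon)T$ in (5) and using the strong law gives $u(G)=1/(\mu\gamma)$ almost surely.

We also need two elementary bounds. A *fresh* clock has events $0=S_0<S_1<\cdots$. Let $\nu(x)$ count those in $[0,x]$, and put $m(x)=E\min(\eta,x)$. For any law,

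$$E\nu(x)\le\frac{2x}{m(x)},\qquad P(\nu(x)>k)\le e^{1-km(x)/2x}.\tag{6}$$

The first is Wald's identity for the increments truncated at $x$. The second is Markov's inequality for $e^{-S_k/x}$, since $Ee^{-\eta/x}\le1-m(x)/2x$.

We now prove **(i)**. Rescale time so that $P(\eta>x)\sim1/x$. Then $m(x)\sim\ln x$, and we put $f(T)=T/\ln T$. The weak law $S_k/(k\ln k)\to1$ [11] gives $\nu(T)/f(T)\to1$ in probability, and (6) bounds the second moment of this ratio. Let $Z_s$ be the wait from time $s$ to the next event of a fresh clock. Erickson [12] proved that, for non-arithmetic laws of infinite mean whose tail is regularly varying with index $-1$, $m(Z_s)/m(s)$ converges in law to the uniform distribution on $[0,1]$. In our case,

$$P(Z_s\le s^p)\to p\qquad(0<p<1).\tag{7}$$

Let $E_z$ refer to clocks whose first events occur at given times $z_i\ge0$. For a connected graph $C$, let $H^+_C(T)$ be the greatest length of a chain in $C\times[0,T]$. Let $H^-_C(T)$ be the greatest length with prescribed first and last sites (zero if there is no such chain), minimized over these two sites. Define

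$$V^+(C)=\limsup_{T\to\infty}\,\sup_z\frac{E_zH_C^+(T)}{f(T)},\qquad V^-(C)=\liminf_{T\to\infty}\,\inf_{\max z_i\le f(T)}\frac{E_zH_C^-(T)}{f(T)}.\tag{8}$$

Then $V^-\le V^+\le|C|$, and $V^+$ is monotone under inclusion. Moreover,

$$\sup_zE_z\big(H^+_C(T)/f(T)-V^+(C)\big)_+\to0.\tag{9}$$

To see this, cut $[0,T]$ into $J$ equal parts and bound $H_C^+$ by the sum of the greatest lengths in the parts. Given the past, each term has mean at most $(V^++o(1))f(T)/J$ and second moment $O(f(T)^2/J^2)$. The conditionally centered terms are orthogonal, so their sum has variance $O(f(T)^2/J)$. Letting $T\to\infty$ and then $J\to\infty$ gives (9).

We show by induction on $n$ that $V^+=V^-=V$. This is clear for $n=1$. For $n\ge2$, let $C_i$ be a component of $G-i$ with the largest $V$, breaking ties in favor of more sites.

The key observation is that *any two of the sets $C_i$ overlap or are joined by an edge*, as in the havens of Ref. [13]. Suppose that $C_i$ and $C_j$ do neither. Since $j$ has a neighbor in $C_j$, we have $j\notin C_i$. Hence $C_i\cup\{i\}$ lies in one component of $G-j$. By monotonicity, $C_j$ then ranks strictly above $C_i$. The same argument gives the opposite ranking, a contradiction.

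Fix $p\in(0,1)$ and a small $\epsilon>0$. Divide $[0,T]$ into windows of length $\ell=T^p$, so that $(T/\ell)f(\ell)=f(T)/p$.

For the lower bound take all $z_i\le f(T)$, and consider the windows inside $[\epsilon T,(1-\epsilon)T]$. Call a site *ready* if its wait at the start of the window is at most $f(\ell)$. By (7), sites are ready independently with probability $p+o(1)$, uniformly over these windows and over $z$. In a window where all sites are ready, use a chain in $G$. If all but $i$ are ready, use a chain in $C_i$. Skip the other windows, and those in which the corresponding $H^-$ is zero.

By the key observation, the end sites of these chains can be chosen so that they join into one chain. If the two omitted intervals of length $\epsilon T$ are connecting, it can be extended to any prescribed first and last sites. This fails with probability $o(1)$, which by (6) costs $o(f(T))$ in expectation. Letting $T\to\infty$ and $\epsilon\to0$ gives

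$$pV^-(G)\ge p^nV^-(G)+p^{n-1}(1-p)\sum_iV(C_i).\tag{10}$$

For the upper bound take any $z$, and call a site *active* in a window if it has an event there. The active set $\mathcal A$ is determined by the waits at the start of the window, and a chain in the window stays in one component of $\mathcal A$. By (9) and induction, the conditional mean of the greatest length is at most $(g(\mathcal A)+o(1))f(\ell)$. Here $g(G)=V^+(G)$, $g(\emptyset)=0$, and otherwise $g(\mathcal A)$ is the largest $V$ of a component of $\mathcal A$. The function $g$ is increasing and at most $n$.

A fraction at most $n\epsilon+o(1)$ of the windows meets some interval $[z_i,z_i+\epsilon T]$. In all other windows, sites are active independently with probabilities at most $p+o(1)$. Summing over windows, we obtain

$$pV^+(G)\le p^nV^+(G)+p^{n-1}(1-p)\sum_iV(C_i)+O\big((1-p)^2\big).\tag{11}$$

Dividing (10) and (11) by $1-p$ and letting $p\to1$ yields

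$$(n-1)V^+(G)\le\sum_iV(C_i)\le(n-1)V^-(G).$$

This completes the induction. For the initial condition of (1) we now have $EH(T)/f(T)\to V(G)$, and (9) turns this into convergence in probability. Equation (5) and the weak law give (i). We have also shown that $V$ is monotone and that $V(G)\le n$.

Next we derive **(ii)**, starting with $d=1$. Let $v_k$ be the value of $V$ for a path of $k$ sites, with $v_0=0$. Equation (2) reads $(k-1)v_k=\sum_{j=1}^kv_{\max(j-1,k-j)}$. Subtracting successive equations, we find for $\delta_k=v_{k+1}-v_k$ that

$$k\delta_k=v_k-v_r=\sum_{j=r}^{k-1}\delta_j,\qquad r=\lfloor k/2\rfloor.\tag{12}$$

Thus $v_1,\dots,v_8=1,2,\frac52,3,\frac{13}4,\frac72,\frac{11}3,\frac{23}6$. For the ring, (2) gives $1/u_L=Lv_{L-1}/(L-1)$, so that $u_3,\dots,u_6=\frac13,\frac3{10},\frac4{15},\frac{10}{39}$. We claim that for $k\ge4$,

$$\frac{15}{2(k+1)(k+2)}\le\delta_k\le\frac{45}{2(k+4)(k+5)}.\tag{13}$$

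The listed values verify this for $4\le k\le7$. If $\delta_j$ is replaced by $1/[(j+\alpha)(j+\alpha+1)]$, the sum in (12) divided by $k\delta_k$ becomes $(k-r)(k+\alpha+1)/[k(r+\alpha)]$. For $k\ge8$ this is at least one when $\alpha=1$ and at most one when $\alpha=4$, so (13) follows by induction.

Summing (13) from $k=8$ gives $14/3\le v_\infty\le137/24$, and $u_\infty=1/v_\infty$. Further,

$$\frac1{u_\infty}-\frac1{u_L}=(v_\infty-v_{L-1})-\frac{v_{L-1}}{L-1}.$$

For $L\ge5$ the term in parentheses lies between $15/(2L)$ and $45/(2L)$. Since $v_\infty<15/2$, the correction is positive and of order $1/L$, the order proposed in Ref. [2] for Poisson arrivals.

In higher dimensions we read (2) as a game. Delete the sites independently at unit rate, and let $G_p$ be the set remaining at time $-\ln p$. This is site percolation with density $p$. A player initially holds $G$. Whenever a held site is deleted, the player keeps one component of the remainder without seeing the future. Put $V(\emptyset)=0$. By (2), the drift of $V$ of the held set is at most $-V$, with equality for the best choice. If $C(p)$ is the set held at density $p$, it follows that

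$$pV(G)=\max_{\text{strategies}}E\,V(C(p)).\tag{14}$$

For $p<p_c$ the cluster size on $\mathbb Z^d$ has an exponential tail [14]. Hence there is an $A=A(p,d)$ such that, in any set of at most $n$ sites ($n\ge2$), all clusters have at most $A\ln n$ sites with probability at least $1-1/n$. Let $W(n)$ be the largest $V$ of a connected subset of $\mathbb Z^d$ with at most $n$ sites. Then (14) gives

$$pW(n)\le W(A\ln n)+1.$$

For large $L$ the same bound holds with $V$ of the periodic lattice on the left and $n=L^d$, because clusters this small do not feel the boundary conditions.

For $p>p_c$ we use a box $\Lambda_L$ of side $L$. With probability tending to one, its largest cluster has $(\theta(p)+o(1))L^d$ sites and every other cluster has $o(L^d)$ sites [15]. The percolation probability $\theta$ is positive and continuous on $(p_c,1]$ [16].

Fix $q\in(p_c,p)$ and a finite grid in $[q,1]$ along which $\theta$ increases in steps smaller than $\theta(q)/2$. With probability tending to one, the giant clusters at the grid points are nested. At a density between two grid points, a cluster not containing the lower giant either has $o(L^d)$ sites or lies in the difference of the two giants. In both cases it is smaller than the lower giant. A player who always keeps the largest piece therefore holds, at density $p$, a cluster containing the giant of $G_q$.

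Tile the box with cubes of side $r=\lfloor(\ln L)^{1/2d}\rfloor$. The giant of $G_q$ meets at least a constant times $L^d/r^d$ complete cubes. Given $G_q$, these lie entirely in $G_p$ independently, each with probability at least $(p-q)^{r^d}=L^{-o(1)}$. So $C(p)$ contains a full cube with probability tending to one, and

$$pV(\Lambda_L)\ge(1-o(1))V(\Lambda_r).$$

Both maps $x\mapsto A\ln x$ and $x\mapsto\lfloor(\ln x)^{1/2d}\rfloor$ take $\ln^*x+O(1)$ iterations to fall below a large constant. Indeed, for large $y$ they send $[y^{1/4d},y^2]$ into $[(\ln y)^{1/4d},(\ln y)^2]$. The periodic lattice contains $\Lambda_{L-1}$. Iterating our two inequalities thus shows that $p^{\ln^*L}/u_L$ is bounded above for each $p<p_c$, and bounded away from zero for each $p>p_c$. This proves (3).

We turn to the universal bound **(iii)**. We will control how far a chain can move on each of a sequence of time scales. Either silent sites block it, or neighboring clocks tend to keep their order and so prevent it from turning back quickly. Below, $c_0,c_1,c_2$ are absolute constants.

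Set $\mu=1$ and $\Psi(x)=E[\eta;\eta>x]$. For $j\ge1$, let $a_j$ be the smallest integer power of two with $\Psi(a_j)\le2^{-j}$. Then

$$E[\eta;\ a_j/2<\eta\le a_{j+1}]\ge2^{-j-1},\qquad a_j\ge m(a_j)\ge\tfrac12.\tag{15}$$

Call $j$ *wide* if $a_{j+1}\ge2^{11}a_j$ and *narrow* otherwise, and put $\kappa_j=2^{-j-9}$. The two mechanisms are these.

**(A)** *If $j$ is wide and $s\ge a_{j+2}$, a fresh clock has no event in $(s-a_j,s]$ with probability at least $\kappa_j$.*

**(B)** *Let $I$ and $I'$ be windows of length $a=a_j/16$, with $I'$ starting at least $a_{j+1}$ after $I$ ends. Start independent clocks 1 and 2 at times $z_1<z_2$ in $I$. The probability that $I'$ contains an event of clock 2 followed by an event of clock 1 is at most $1-\kappa_j^2$.*

To prove them, let $A_s$ be the time since the last event of a fresh clock at time $s$, and let $\eta'$ be an independent copy of $\eta$. For $0\le x\le s$ and $y\ge0$, summing over the last event before the interval shows that $(s-x,s+y]$ is empty with probability $E\#\{k:x\le s-S_k<\eta'-y\}$. Reversing the order of the increments completed by time $s$ preserves their law and $A_s$. It turns the distances $s-S_k\ge0$ into those numbers $A_s+S_k$ that do not exceed $s$. Therefore

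$$P\big((s-x,s+y]\text{ is empty}\big)\ge E\big[\#\{k\ge0:x\le A_s+S_k<\eta'-y\};\ \eta'\le s\big].\tag{16}$$

Also, given $\eta'$, more than $\eta'/16$ of the $S_k$ lie below $\eta'/2$ with probability at least $7/8$. This is Markov's inequality for $S_{\lfloor\eta'/16\rfloor}$.

For (A) we may assume $P(A_s<a_j)>1/2$. Use (16) with $x=a_j$ and $y=0$, keeping only $a_{j+1}/2<\eta'\le a_{j+2}$. By (6), $\nu(a_j)\le32a_j$ with probability at least $7/8$. Given $\eta'$, the count in (16) is thus at least $\eta'/16-32a_j\ge\eta'/32$ with probability at least $1/4$. By (15) the right side is at least $2^{-j-2}/128=\kappa_j$.

For (B) we first show that, for each $s\ge a_{j+1}$, one of the intervals $(s-2a,s]$ and $(s,s+2a]$ has probability at least $\kappa_j$ of being empty. We may assume $P(A_s<2a)>1/2$. Use (16) with $x=0$ and $y=2a$, keeping only $8a<\eta'\le a_{j+1}$. The count exceeds $\eta'/16$ with probability at least $3/8$, and (15) gives the claim.

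Now $I'-z_1$ and $I'-z_2$ lie in a common interval $[\alpha,\alpha+2a]$ with $\alpha\ge a_{j+1}$. By continuity there is an $s$ in it for which $[\alpha,s]$ and $[s,\alpha+2a]$ are equally likely to be empty for a fresh clock. Both probabilities are then at least $\kappa_j$. So with probability at least $\kappa_j^2$, all events of clock 1 in $I'$ precede $z_1+s$, while all those of clock 2 follow $z_2+s$. This proves (B).

Take stationary clocks on the ring, and let $T\to\infty$ through powers of two. A chain in $[0,T]$ defines a walker, who starts at the site of the first event and thereafter sits at the site of the latest one. For a power of two $a$, divide $[0,T]$ into $M=T/a$ closed windows. The sites occupied during window $k$ form an arc $Q_k$, possibly the whole ring, and consecutive arcs intersect. Define

$$w(a)=\limsup_{T\to\infty}\ \max_{\text{chains}}\frac1M\sum_k|Q_k|.$$

Clearly $1\le w(a)\le L$ and $w(2a)\le2w(a)$. All bounds on $w$ below hold almost surely.

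At most $r|Q|$ arcs of size $r$ meet a given arc $Q$. So there are at most $L\prod r_k^2$ sequences $\mathbf Q=(Q_k)$ with sizes $r_k$, and $\sum_{\mathbf Q}\prod_k|Q_k|^{-4}\le L2^M$. Suppose that random variables $X(\mathbf Q)$ have $Ee^{X(\mathbf Q)}$ bounded uniformly in $\mathbf Q$ and $M$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $M$,

$$X(\mathbf Q)\le\sum_k\big(1+4\ln|Q_k|\big)\quad\text{for all }\mathbf Q.\tag{17}$$

First we bound $\gamma$ in terms of $w(a_1)$. Let $N_{ik}$ count the events of site $i$ in window $k$, for $a=a_1$. Given the earlier windows, $N_{ik}$ is stochastically dominated by $\nu(a_1)$. By (6) and (15), $Ee^{\nu(a_1)/8a_1}\le2e^{3/4}<e^2$. Thus (17) applies to $X=\sum_k\sum_{i\in Q_k}(N_{ik}/8a_1-2)$. The length of a chain is at most $\sum_k\sum_{i\in Q_k}N_{ik}$, so

$$\gamma\le56\,w(a_1).\tag{18}$$

Second, let $j$ be wide and write $\kappa=\kappa_j$. Take long windows of length $a_{j+2}$, each divided into short windows of length $a_j$. For a short window $I$, consider the size of the largest arc inside $Q$ whose sites are all active in $I$. Let $Y_k(Q)$ be the average of this size over the short windows in long window $k$. By convexity,

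$$e^{\kappa Y_k(Q)/2}\le1+\operatorname*{avg}_I\sum_{\text{arcs }R\subseteq Q}e^{\kappa|R|/2}\,\mathbf 1\{\text{all sites of }R\text{ are active in }I\}.$$

Multiply these inequalities over even $k$ and expand. The short windows in each term are separated by at least $a_{j+2}$. Applying (A) from the first event in each window, a site is active in $r$ of them with probability at most $(1-\kappa)^{r-1}$. Hence

$$E\exp\Big(\frac\kappa2\sum_{k\text{ even}}Y_k(Q_k)\Big)\le(1-\kappa)^{-L}\prod_{k\text{ even}}\Big(1+|Q_k|\sum_{r\ge1}e^{-\kappa r/2}\Big).$$

Each factor in the product is at most $3|Q_k|/\kappa$. So (17) applies to $X=\sum_{k\text{ even}}[\kappa Y_k(Q_k)/2-\ln(3|Q_k|/\kappa)]$, and likewise for odd $k$. During a short window the walker occupies an active arc and at most one further site. Using the concavity of the logarithm, we get

$$w(a_j)\le1+\frac4\kappa\Big[1+\ln\frac3\kappa+5\ln w(a_{j+2})\Big]\le c_14^j\sqrt{w(a_{j+2})}\qquad(j\text{ wide}).\tag{19}$$

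Third, let $j$ be narrow. Put $a=a_j/16$, $\kappa=\kappa_j$, and $B=2^{15}$. Then (B) applies to any two windows of length $a$ whose indices differ by at least $B-2$. Let $K=c_0\kappa^{-2}$, where $c_0\ge8B$ is a large integer. We show that $w(a)\le48BK$. This is trivial for $L<6K$. Otherwise, cut the ring into $b\ge3$ blocks of between $2K$ and $4K$ consecutive sites.

A *traversal* is a stretch of the chain inside one block, entered from one side and left through the other. It is *fast* if its events lie in one window and *slow* otherwise. Each slow traversal spans a window boundary, so there are at most $M$ of them. Let $\tilde Q_k$ be the arc of blocks meeting $Q_k$, and put $D=\sum_k|\tilde Q_k|$. All but at most two blocks of $\tilde Q_k$ have a fast traversal in window $k$, as one sees by lifting the walk to $\mathbb Z$.

For each block, list the windows in which it has a fast traversal. Split the list into successive groups of $B$ windows, discarding any remainder. Altogether there are at least $(D-2M)/B-b$ groups. Call a group *reversing* if it contains fast traversals in opposite directions, in windows whose indices differ by at least $B-2$.

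In a non-reversing group, all fast traversals in the first two windows have the same direction as those in the last window. Consider the last one in the first window and the first one in the second. If another traversal of the block lies between them, it is slow. This accounts for at most $M$ groups in all. Otherwise the chain makes a full lap of the ring between their starting times. For a given block these laps are disjoint in time, so at most $M/b$ of them last longer than $ba$. The remaining laps start in distinct *exceptional* windows, meaning windows from whose start some chain visits all $L$ sites in cyclic order within time $(b+1)a$.

Exceptional windows are rare. Fix one of the $2L$ choices of initial site and direction, and always take the earliest event on the next site. The $L$ waits are independent, since the clocks are independent and stationary. Each exceeds $a$ with probability $E(\eta-a)_+\ge\Psi(2a)/2\ge\kappa$, and at most $b\le\kappa L/4$ of them may do so. A window is therefore exceptional with probability at most

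$$2Le^{b-\kappa L/2}\le2Le^{-\kappa L/4}\le1/L\le1/b,$$

provided $c_0$ is large, because $\kappa L\ge\sqrt{6c_0L}$. By the ergodic theorem there are eventually at most $2M/b$ exceptional windows. Hence at most $4M$ groups are non-reversing. For large $M$, a chain with $D\ge12BM$ thus has at least $D/2B$ reversing groups.

For such a chain, record the arcs $\tilde Q_k$. For each reversing group, also mark two (block, window) cells that make it reversing, together with their directions. For given $D$ there are at most $b8^D$ sequences of arcs and $3^D$ markings.

Now fix a record, and fix $K$ disjoint pairs of adjacent sites in each block. Each marked group requires every pair in its block to have events in one order in the first marked window, and in the opposite order in the second. Let $z_1$ be the first event of the leading site in the first window, and $z_2$ the next event of its partner. The histories of the two clocks up to $z_1$ and $z_2$, respectively, decide the requirements of all earlier groups. Their continuations are independent fresh clocks. By (B), each group thus contributes a factor at most $1-\kappa^2$ per pair.

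Different pairs are independent, so the record is realized with probability at most $e^{-c_0D/2B}\le e^{-4D}$. Since $24e^{-4}<1$, the Borel–Cantelli lemma excludes $D\ge12BM$ for large $M$. Blocks have at most $4K$ sites, so $w(a)\le48BK$. Using $w(2a)\le2w(a)$, we obtain

$$\max\{w(a_j),w(a_{j+1})\}\le c_24^j\qquad(j\text{ narrow}).\tag{20}$$

To combine the three bounds, take $c_2\ge c_1\ge1$ and apply (19) for $j=1,3,5,\dots$. Stop when $j$ equals the first narrow index or exceeds it by one, and use (20) there. If no index is narrow, continue indefinitely and use $w\le L$. In both cases

$$\ln w(a_1)\le\sum_{i\ge0}2^{-i}\ln\big(c_24^{2i+1}\big).$$

The right side depends on neither $L$ nor the law. With (18), this proves (iii).

Finally, we prove **(iv)**. Its first assertion follows from the usual path counting [7], together with the uniform smallness of the renewal measure on short intervals, which is also used for renewal contact processes [17]. For a fixed density with finite mean, Blackwell's theorem [11] and continuity of the renewal function give

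$$\rho(a)=\sup_{s\ge0}E\#\{k\ge1:S_k\in[s,s+a]\}\to0\qquad(a\to0).$$

Choose $a$ with $\rho(a)\le1/[8(2d+1)]$. A chain of length $2M$ in $[0,Ma]$ has at most $n(2d+1)^{2M}$ possible site sequences and $2^{3M}$ possible window sequences. Under the initial condition of (1), each choice is realized with probability at most $\rho(a)^{2M}$. The total is at most $n8^{-M}$. Thus $\gamma\le2/a$, and $u_L\ge a/2\mu$ for all $L$.

The bound (4) comes from cycles. For strictly periodic clocks the algorithm becomes scheduling by edge reversal, whose throughput is known to be set by its worst cycle [18]. A small jitter leaves a chain enough time to find a rare bad cycle.

Let $k\ge4$ be even with $\epsilon\le(2k)^{-k-2}$, and put $R=k(2k)^k$. For $L\ge1/\epsilon$ the lattice contains a $2\times(R/2)$ strip, which holds $(2k)^k$ disjoint cycles of length $k$. Call such a cycle *tuned* at time $s$ if, for $j=0,\dots,k-1$, the wait at its $j$th site lies between $(j+\frac14)/k$ and $(j+\frac34)/k$. The stationary wait has density one on $[0,1-\epsilon]$. Hence a given cycle is tuned with probability $(2k)^{-k}$, and some cycle is tuned with probability at least $1/2$.

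Since $R\epsilon\le1/(4k)$, a tuned cycle keeps its cyclic order for $R$ periods. It therefore carries a chain of length $kR$ in $[s,s+R]$. Since $\eta\le2$, a chain can travel between any two sites of the strip within time $R$. Alternating intervals of travel and of circling gives $\gamma\ge k/4$. The largest admissible $k$ is asymptotic to $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$, and (4) follows.

In summary, the scalability found in Ref. [2] for Poisson arrivals on a ring holds uniformly over all increment densities with finite mean. In higher dimensions this uniformity fails, and for a $1/x$ tail scalability itself fails, although the decay (3) is far too slow to be seen in practice. The constant produced by our proof of (iii) is very small. Its optimal value remains open, as does the behavior of other laws with infinite mean.

---

[1] B. D. Lubachevsky, Complex Systems **1**, 1099 (1987).

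[2] G. Korniss, Z. Toroczkai, M. A. Novotny, and P. A. Rikvold, Phys. Rev. Lett. **84**, 1351 (2000).

[3] A. Kolakowska, M. A. Novotny, and P. S. Verma, e-print cond-mat/0403341.

[4] A. Kolakowska, M. A. Novotny, and P. A. Rikvold, Phys. Rev. E **68**, 046705 (2003).

[5] R. Atar, S. Athreya, and M. Kang, Electron. Commun. Probab. **6**, 31 (2001).

[6] G. Braun, e-print arXiv:2001.09836.

[7] M. D. Penrose, J. Stat. Phys. **131**, 247 (2008).

[8] F. Comets, J. Dalmau, and S. Saglietti, e-print arXiv:2203.06133.

[9] S. Asmussen, *Applied Probability and Queues*, 2nd ed. (Springer, New York, 2003), Chap. VII.

[10] J. F. C. Kingman, Ann. Probab. **1**, 883 (1973).

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, New York, 1971), Secs. VII.7 and XI.1.

[12] K. B. Erickson, Trans. Amer. Math. Soc. **151**, 263 (1970).

[13] P. D. Seymour and R. Thomas, J. Combin. Theory B **58**, 22 (1993).

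[14] T. Antunović and I. Veselić, J. Stat. Phys. **130**, 983 (2008), and references therein to the work of Menshikov, Aizenman, Barsky, and Newman.

[15] M. D. Penrose and A. Pisztora, Adv. Appl. Probab. **28**, 29 (1996).

[16] J. van den Berg and M. Keane, Contemp. Math. **26**, 61 (1984), with uniqueness of the infinite cluster from R. M. Burton and M. Keane, Commun. Math. Phys. **121**, 501 (1989).

[17] G. O. de Carvalho and L. R. de Lima, e-print arXiv:2605.30121.

[18] V. C. Barbosa and E. Gafni, ACM Trans. Program. Lang. Syst. **11**, 562 (1989).
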